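\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{I}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\ALG}{\mathtt{ALG}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Tt}{\widetilde{\Theta}}
\newcommand{\hH}{\widehat{H}}
\allowdisplaybreaks

\title{Tight Regret Bounds for Monotone Stochastic Optimization\\ with Changing Action Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
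\maketitle

\begin{abstract}
Agarwal, Ghuge, Nagarajan and Zhuo turn any approximation algorithm for a monotone stochastic problem into an online learning algorithm. With $n$ items, support size $k$ and $T$ periods, their regret is $\Ot(n\sqrt{kT})$ under binary feedback and $\Ot(nk^{3/2}\sqrt T)$ under censored feedback. They propose, as an open direction, letting the available actions change between periods. Both bounds carry over to that setting. \emph{How far can they be improved there?} We answer this with lower bounds and matching polynomial time reductions.

Under binary feedback, the minimax regret is $\Tt(\min\{\sqrt{nkT},\sqrt n\,T^{3/4},T\})$. In particular, posting prices to i.i.d.\ buyers from a changing menu costs $T^{3/4}$, while any fixed menu costs at most about $T^{2/3}$. Under censored feedback, the polynomial dependence on $k$ can be removed, but the linear dependence on $n$ cannot: stochastic knapsack has regret $\Omega(n\sqrt T)$ once $k\ge\sqrt T\ge n$. The direction of monotonicity also matters. For a natural class of policies, the censored regret is $\Tt(\sqrt{nT})$ when large values are good, and up to $\sqrt n$ times larger when small values are good.
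\end{abstract}

\setcounter{tocdepth}{2}
{\small\tableofcontents}

\section{Introduction}

Many stochastic optimization problems have good algorithms once the input distributions are given. \citet{AGNZ} showed that, for a \emph{monotone} problem, the same algorithms can be used when the distributions have to be learned. In each period one builds an optimistic distribution from the feedback so far, runs the offline algorithm on it, and plays the resulting policy. Their paper ends by proposing the variant in which the available actions vary over time, as in sleeping bandits. We study the limits of learning in this variant. Here are three examples.

\medskip\noindent{\bf Posted pricing from a menu.} Each day a buyer arrives with a value drawn from a fixed unknown distribution. The seller posts a price from that day's menu and learns only whether it was accepted.

\medskip\noindent{\bf Stochastic knapsack with a changing budget.} There are $n$ jobs with random durations. Each day some of them are available, and a machine is free for a given time. A job earns its reward if it finishes. Otherwise it is cut off, and we learn only that it needed more than the remaining time.

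\medskip\noindent{\bf Revenue management with changing fares.} An airline sells seats to $n$ fare classes with random demands. Fares and capacity differ from flight to flight. The airline observes sales, and never sees demand beyond the seats it offered.

\medskip
In each example the distributions stay fixed, and the learner sees the current instance before acting. One might therefore expect the changes to be harmless. Indeed, the analysis of \citet{AGNZ} treats each period separately, so their regret bounds still hold. But those bounds are linear in the number of items $n$ and polynomial in the support size $k$, and both dependences look improvable. Under semi-bandit feedback, the factor $n$ has been reduced to $\sqrt n$ \citep{ZN26,HG26,HKS26}. For pricing from a fixed menu, $\sqrt{kT}$ can be replaced by $T^{2/3}$ \citep{KL03}.

Our main result is that, with changing instances, the first improvement is impossible under censored feedback and the second is impossible under binary feedback. We also determine what can be achieved in their place.

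\subsection{Problem Setup}

\paragraph{Threshold policies.} We use the model of \citet[Section~4]{AGNZ}. Item $i\in[n]$ has an independent value $X_i\sim\cD_i$ in a known ordered set of size $k$, which we identify with $[k]$. Write $\bD=\{\cD_i\}_{i=1}^n$. A \emph{probe} is a pair $(i,c)$ with threshold $2\le c\le k$. It returns $\1[X_i\ge c]$ under \emph{binary} feedback and $\min\{X_i,c\}$ under \emph{censored} feedback.

A \emph{policy} $\sigma$ is a decision tree of probes that branches on the feedback, probes each item at most once per path, and has a reward in $[0,1]$ at each leaf. Its expected reward under a product distribution $\bE$ is $f(\sigma|\bE)$. An \emph{instance} is a finite nonempty set $\cC$ of policies, and $\OPT_\cC(\bE)=\max_{\sigma\in\cC}f(\sigma|\bE)$.

The \emph{tail} of a distribution is the function $q(c)=\Pr[X\ge c]$. One product distribution \emph{dominates} another if its tails are pointwise at least as large for every item.

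\begin{definition}[Monotonicity]
An instance $\cC$ is \emph{increasing} if $\OPT_\cC(\bE)\ge\OPT_\cC(\bE')$ whenever $\bE$ dominates $\bE'$. It is \emph{decreasing} if the reverse inequality always holds.
\end{definition}

\citet{AGNZ} call these down-monotone and up-monotone, respectively. Pricing and revenue management are increasing, and knapsack is decreasing.

\paragraph{Changing instances.} The distribution $\bD$ is fixed and unknown. In period $t\in[T]$ the learner is shown an instance $\cC_t$, picks $\sigma^t\in\cC_t$, and runs it on a fresh draw from $\bD$. All instances are monotone in the same known direction. For $\alpha\le1$, the $\alpha$-regret is
\[
\E\sum_{t=1}^T\Big(\alpha\cdot\OPT_{\cC_t}(\bD)-f(\sigma^t|\bD)\Big),
\]
and \emph{regret} means $\alpha=1$. This is the usual benchmark for stochastic sleeping bandits \citep{KNS10}.

Our lower bounds apply to all randomized learners, and they fix $\bD$ and the instances before play begins. Our upper bounds allow $\cC_t$ to depend on $\bD$ and on all earlier play and feedback. They access the instances only through an $\alpha$-approximation algorithm $\ALG$, which on input $(\cC,\bE)$ returns $\sigma\in\cC$ with $f(\sigma|\bE)\ge\alpha\cdot\OPT_\cC(\bE)$ (in expectation, if $\ALG$ is randomized).

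We assume $k\ge3$ and $T\ge4n$. A tilde hides factors polylogarithmic in $k$ and $T$.

\subsection{Main Results and Techniques}

Both feedback models are governed by the same effective support size,
\[
\kappa:=\min\{k,\ \sqrt T,\ T/n\}.
\]

\begin{theorem}[Binary Feedback]\label{thm:binary}
\leavevmode
\begin{enumerate}
\item[(a)] For every $n\ge1$, every learner has regret $\Omega(\sqrt{n\kappa T})$ on some distribution and some sequence of posted pricing instances. For $n\ge2$, there is also a single sequence of increasing instances on which this bound holds even if the whole sequence is announced in advance.
\item[(b)] For all monotone instances, a polynomial time learner that calls $\ALG$ once per period has $\alpha$-regret $\Ot(\sqrt{n\kappa T})$.
\end{enumerate}
\end{theorem}

Thus the factor $\sqrt k$ of \citet{AGNZ} is necessary up to $k=\sqrt T$. Beyond that point the regret levels off at $\min\{\sqrt n\,T^{3/4},T\}$. The lower bounds given in their paper are $\Omega(\sqrt{nT})$ and, for continuous distributions, $\Omega(T^{2/3})$.

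\begin{theorem}[Censored Feedback]\label{thm:censored}
\leavevmode
\begin{enumerate}
\item[(a)] For every $n\ge2$, every learner has regret $\Omega(n\kappa)$ on some distribution and some sequence of stochastic knapsack instances.
\item[(b)] For all monotone instances, a polynomial time learner that calls $\ALG$ once per period has $\alpha$-regret $\Ot(n\sqrt T)$.
\end{enumerate}
In particular, the minimax regret is $\Tt(\min\{n\sqrt T,T\})$ whenever $k\ge\sqrt T$.
\end{theorem}

So in the bound $\Ot(nk^{3/2}\sqrt T)$ of \citet{AGNZ}, the factor $k^{3/2}$ can be dropped, and what remains is optimal.

\medskip\noindent{\bf Technical Overview.}
The lower bounds rest on one observation: a moving threshold makes a fixed distribution behave like a changing one. An atom of mass $\Delta$ just beyond the current threshold cannot be located from either kind of feedback. When the threshold crosses it, one action improves by about $\Delta$, and the learner has to find out which. The $n$ distributions have room for about $n/\Delta$ such atoms, and we release them one at a time.

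Under binary feedback, each search has $n/\Delta$ candidates, and each candidate needs $1/\Delta^2$ samples. The learner loses about $\Delta$ per period for $n^2/\Delta^4$ periods, which gives $\sqrt n\,T^{3/4}$. Under censored feedback, there are $n$ candidates that need $1/\Delta$ samples each. This lasts $n^2/\Delta^2$ periods and gives $n\sqrt T$.

Matching these bounds takes more work, because a dominating estimate cannot do it. Suppose one item always equals $1$, and period $t$ offers either a sure reward of $1/2$ or a binary probe at $k-t+1$ that pays $1$ on success. The past feedback is the same as if the item always equalled $k-t+1$. A dominating estimate must then predict success, and for $k>T$ the regret is linear.

We therefore require dominance only \emph{on average over time}. Our estimates are built from pointers that guess where the probability mass lies. A pointer retreats when the data refute it. It also advances in the optimistic direction at random times, with no evidence at all. A multiplicative weights rule ensures that each advance causes at most one retreat, and that only about $\log_2k$ advances can occur while the pointer is too pessimistic. The rate of advances trades one kind of error against the other, and the best trade-off meets the lower bounds.

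\subsection{Additional Results and Applications}

The lower bounds do not need arbitrary changes to the instance. In the \emph{sleeping items} model there is one fixed set of policies. Each period has a set of available items, and $\cC_t$ consists of the policies that probe only those items.

\begin{corollary}\label{cor:sleep}
If $n\ge2\log_2T+4$, the lower bounds $\Omega(\sqrt{n\kappa T})$ for binary feedback and $\Omega(n\kappa)$ for censored feedback hold in the sleeping items model.
\end{corollary}

The two directions of monotonicity are interchangeable in \citet{AGNZ}. Under censored feedback, their optimal rates turn out to differ. For a node $v=(i,c)$ of a policy, let $g_v(x)$ be the expected reward under $\bE$ given that the policy reaches $v$ and $X_i=x$. We call $g_v$ the \emph{continuation function}. We say that $\ALG$ is \emph{aligned} if, for every $\bE$, all continuation functions of $\ALG(\cC,\bE)$ under $\bE$ are nondecreasing (for increasing instances) or nonincreasing (for decreasing instances).

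\begin{theorem}\label{thm:aligned}
Under censored feedback with an aligned $\ALG$, a polynomial time learner has $\alpha$-regret $\Ot(\sqrt{nT})$ on increasing instances and $\Ot(\sqrt{nT}+n\kappa)$ on decreasing instances. For $\alpha=1$ and $n\ge2$, both bounds are optimal up to logarithmic factors.
\end{theorem}

Table~\ref{tab} summarizes the results. Section~\ref{sec:apps} applies them to the three examples above.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|c|c|}
\hline
Feedback & Instances & \citet{AGNZ} & Minimax regret\\\hline
Binary & monotone & $\Ot(n\sqrt{kT})$ & $\Tt(\sqrt{n\kappa T})$\\\hline
Censored & monotone, $k\ge\sqrt T\ge n$ & $\Ot(nk^{3/2}\sqrt T)$ & $\Tt(n\sqrt T)$\\
Censored & decreasing, aligned & $\Ot(nk^{3/2}\sqrt T)$ & $\Tt(\sqrt{nT}+n\kappa)$\\
Censored & increasing, aligned & $\Ot(nk^{3/2}\sqrt T)$ & $\Tt(\sqrt{nT})$\\\hline
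\end{tabular}
\caption{Regret with changing instances, where $\kappa=\min\{k,\sqrt T,T/n\}$.}\label{tab}
\end{table}

\subsection{Related Work}

Work following \citet{AGNZ} has concentrated on semi-bandit feedback and a fixed instance. \citet{LCW25} obtained $\Ot(\sqrt{nT})$ regret for Pandora's box and prophet inequality. \citet{ZN26} and \citet{HG26} extended this rate to strongly monotone problems. \citet{ZN26} also obtained $\Ot(\sqrt{nkT})$ for all monotone problems, and \citet{HKS26} obtained it without monotonicity. \citet{HG26} prove lower bounds above $\sqrt{nT}$ for particular algorithms, while ours hold for every learner. The proof of our stability lemma follows the level-set and total-variance argument of \citet{HKS26}.

For pricing with accept/reject feedback, \citet{KL03} established the rate $T^{2/3}$, and we borrow their idea of perturbing a flat revenue curve. \citet{CCP19} studied buyers with $k$ possible values, and their $\Omega(\sqrt{kT})$ bound needs $k\le T^{1/3}$. The exponent stays $2/3$ for sequential posted pricing \citep{SW24} and for pricing with adversarial inventory \citep{ZWL26}. The exponent $3/4$ appears in \citet{Chen21} for a different reason: there the learner's own actions must form a monotone sequence.

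Each stage of our constructions uses the bandit lower bound of \citet{ACFS02}. Concatenating such stages is standard for non-stationary bandits \citep{BGZ14}. Here all the stages must be encoded in one fixed product distribution.

Our pointers use the Winnow update of \citet{Lit88}. Related error-tolerant searches were used by \citet{CM94} to learn rectangles, and the trade-off between visible and invisible errors is the theme of apple tasting \citep{HLL00}. Our censored estimates are block versions of the estimator of \citet{KM58}, an optimistic form of which was used by \citet{GKNW10}.

\subsection{Preliminaries}

We measure probabilities by the angle $\phi(y)=\arcsin\sqrt y\in[0,\pi/2]$. It satisfies
\begin{equation}\label{eq:cos}
\sqrt{yy'}+\sqrt{(1-y)(1-y')}=\cos\big(\phi(y)-\phi(y')\big).
\end{equation}
The identity $\sin^2a-\sin^2b=\sin(a-b)\sin(a+b)$ gives
\begin{equation}\label{eq:angle}
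|y'-y|\le2e\sqrt{y(1-y)}+e^2\qquad\text{for } e=|\phi(y')-\phi(y)|.
\end{equation}
Throughout, $\Lambda=\ln(2k^2T^2)$ and $\epsilon_N=\sqrt{\Lambda/N}$.

\begin{lemma}\label{lem:conc}
Let $\hat y$ be the mean of $N$ independent Bernoulli$(y)$ variables. Each of the events $\phi(\hat y)>\phi(y)+\epsilon_N$ and $\phi(\hat y)<\phi(y)-\epsilon_N$ has probability at most $\exp(-\Lambda)$.
\end{lemma}
\begin{proof}
By Jensen's inequality and \eqref{eq:cos}, the KL divergence between Bernoulli$(y')$ and Bernoulli$(y)$ is at least $-2\ln\cos(\phi(y')-\phi(y))\ge(\phi(y')-\phi(y))^2$. Now apply the Chernoff bound.
\end{proof}

The next lemma is the argument of \citet{ACFS02}.

\begin{lemma}\label{lem:needle}
A learner picks one action in each of $\tau$ periods and observes a fresh sample from that action's law. Fix a reference law for every action, and a set $A$ of $m\ge2$ actions. For $a\in A$, environment $a$ changes only the law of action $a$, and the KL divergence from the reference law to the new law is at most $\zeta$. Suppose $\zeta\tau\le m/8$ and $a\in A$ is uniformly random. Then the expected number of periods in which the learner does not pick $a$ is at least $\tau/4$.
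\end{lemma}
\begin{proof}
Let $N_a$ count the plays of $a$, and let $\E_0$ refer to the reference laws. The chain rule and Pinsker's inequality give $\E_aN_a\le\E_0N_a+\tau\sqrt{\zeta\,\E_0N_a/2}$. Since $\sum_a\E_0N_a\le\tau$, the average of the right side over $a$ is at most $\tau/m+\tau\sqrt{\zeta\tau/(2m)}\le3\tau/4$.
\end{proof}

\section{The Lower Bounds}\label{sec:lower}

The constructions work for any integer $K$ with
\begin{equation}\label{eq:K}
2\le K\le\min\{k-1,\ \sqrt T,\ T/n\}.
\end{equation}
We take the largest one, which is at least $\kappa/2$. Note that \eqref{eq:K} remains true if $n$ is decreased.

In each construction we draw the distribution and the instances at random before play, and bound the expected regret. Some outcome of the draw is then at least as bad. Time is divided into stages of equal length. Leftover periods repeat the last instance and contribute nonnegative regret.

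\subsection{Posted Pricing with Changing Menus}\label{sec:pricing}

We prove the first claim of Theorem~\ref{thm:binary}(a). There are $n$ buyers. A menu is a set of (buyer, price) pairs, and in each period the seller makes one offer from the menu. Such an instance is clearly increasing.

\paragraph{Parameters.} We use $L$ price levels and $F$ stages of length $\tau$, where
\[
L=\Big\lceil\sqrt{2K/n}\Big\rceil,\qquad F=\lfloor K/L\rfloor,\qquad\tau=\lfloor T/F\rfloor,\qquad\Delta=\frac1{14}\sqrt{\frac{nK}T}.
\]
Since $nK\ge2$, we have $L\le K$. Together with $L^2\ge2K/n$ and \eqref{eq:K}, this gives
\begin{equation}\label{eq:params}
\frac K{2L}\le F\le\frac{nL}2,\qquad F\tau\ge\frac T2,\qquad
L\Delta\le\frac1{14}\Big(\sqrt{\frac{nK}T}+\frac{\sqrt2K}{\sqrt T}\Big)\le\frac14.
\end{equation}
For $\ell\in[L]$ and $j\in[F]$, define probabilities and prices
\[
y_\ell=\frac12+(\ell-1)\Delta,\qquad \pi_{\ell,j}=\frac1{2y_\ell}-\frac{(j-1)\Delta}{8F}.
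\]
Consecutive values of $1/(2y_\ell)$ differ by at least $\Delta/2$. So the prices lie in $(0,1]$ and strictly decrease in the lexicographic order of $(\ell,j)$. Buyer values are supported on these prices and $0$, which makes $LF+1\le k$ points.

\paragraph{The distribution and the menus.} Draw distinct pairs $z_1,\dots,z_F$ uniformly from $[n]\times[L]$, and let $Z_j=\{z_1,\dots,z_j\}$. Set
\begin{equation}\label{eq:tail}
\Pr[X_i\ge\pi_{\ell,j}]=y_\ell+\Delta\cdot\1[(i,\ell)\in Z_j].
\end{equation}
The right side lies in $[1/2,3/4]$ and is nondecreasing in the lexicographic order. Hence it defines a distribution. The menu in stage $j$ is
\[
\{(i,\pi_{\ell,j}):(i,\ell)\notin Z_{j-1}\}.
\]
Every offer on it other than $z_j$ has expected revenue at most $1/2$. The offer $z_j=(i,\ell)$ has expected revenue at least
\[
\Big(\frac1{2y_\ell}-\frac\Delta8\Big)(y_\ell+\Delta)\ \ge\ \frac12+\frac{2\Delta}3-\frac\Delta8\ \ge\ \frac12+\frac\Delta2 .
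\]

\paragraph{Bounding the regret.} The menus up to stage $j$, and the laws of all feedback before stage $j$, depend only on $z_1,\dots,z_{j-1}$. Condition on these pairs and on the history before stage $j$. Then $z_j$ is uniform among the $m\ge nL/2+1$ offers on the menu, and $m\ge2$.

Apply Lemma~\ref{lem:needle} with reference laws Bernoulli$(y_\ell)$. The divergence from Bernoulli$(y)$ to Bernoulli$(y')$ is at most $(y-y')^2/(y'(1-y'))$, so we can take $\zeta=6\Delta^2$. By \eqref{eq:params},
\[
\zeta\tau\le\frac{6nK}{196F}\le\frac{12nL}{196}\le\frac m8 .
\]
Each stage therefore has expected regret at least $(\tau/4)(\Delta/2)$. The total is at least $T\Delta/16=\sqrt{nKT}/224$. \qed

\subsection{A Schedule Announced in Advance}\label{sec:public}

The menus above withdraw each good offer after its stage, so announcing them would reveal the answer. To prove the second claim of Theorem~\ref{thm:binary}(a), we let the distribution cancel each good action by itself.

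Run the construction of Section~\ref{sec:pricing} with $n'=\lfloor n/2\rfloor$ items, and give each item $X_i$ an independent twin $X_i'$ with
\[
\Pr[X'_i\ge\pi_{\ell,F+1-j}]=y_\ell+\Delta\cdot\1[(i,\ell)\notin Z_{j-1}].
\]
As the index $F+1-j$ grows, the set $Z_{j-1}$ shrinks. So this is again a valid tail.

In stage $j$, the instance has one policy for \emph{every} $(i,\ell)\in[n']\times[L]$. It observes $Y=\1[X_i\ge\pi_{\ell,j}]$ and $Y'=\1[X'_i\ge\pi_{\ell,F+1-j}]$, and earns $(Y+Y'+2-2y_\ell)/4\in[0,1]$. These instances are increasing and do not depend on $z_1,\dots,z_F$. The expected reward of policy $(i,\ell)$ is
\[
\frac{2+\Delta\cdot\1[(i,\ell)\in Z_j]+\Delta\cdot\1[(i,\ell)\notin Z_{j-1}]}4=\frac{2+\Delta}4+\frac\Delta4\cdot\1[(i,\ell)=z_j].
\]
As before, given $z_1,\dots,z_{j-1}$ and the earlier history, $z_j$ is uniform outside $Z_{j-1}$. In stage $j$ it affects only the law of $Y$ for the policy $z_j$. Lemma~\ref{lem:needle} applies with the same calculation, and the regret is at least $T\Delta/32=\sqrt{n'KT}/448$. \qed

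\subsection{Stochastic Knapsack with Censored Feedback}\label{sec:knap}

We prove Theorem~\ref{thm:censored}(a). Item $i$ has reward $1$ and size $k+X_i$, where $X_i\in[k]$. There are $K$ stages of length $\tau=\lfloor T/K\rfloor$, and the budget in stage $j$ is $k+j$. An overflow ends the period. If the first item fits, any second item surely overflows and reveals nothing. So a policy amounts to choosing one available item $i$. It earns $\1[X_i\le j]$ and observes $\min\{X_i,j+1\}$. These instances are decreasing.

\paragraph{The distribution and the available items.} Let $z_1,z_2,\dots$ be a concatenation of independent uniform permutations of $[n]$, and let $\Delta=nK/(32T)$. Set
\[
\Pr[X_i=j]=\Delta\cdot\1[z_j=i]\qquad\text{for } j\in[K],
\]
and put the remaining mass on $k$. By \eqref{eq:K}, the mass on $[K]$ is at most $(K/n+1)\Delta=(K^2+nK)/(32T)\le1/16$.

In stage $j$, an item is available if it has not appeared before position $j$ in the current permutation. All available items then have the same mass below $j$. Hence $z_j$ is better than every other available item by exactly $\Delta$.

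\paragraph{Bounding the regret.} Feedback before stage $j$ is censored at $j$ or below, so its law depends only on $z_1,\dots,z_{j-1}$. Given these and the history, $z_j$ is uniform among the $m$ available items.

As the reference law for an item, take its feedback when it has no atom at $j$. Let $y$ be the reference probability of an overflow. Adding the atom moves mass $\Delta$ from the overflow to the value $j$, and $y-\Delta\ge15/16$. The divergence from the reference law is therefore
\[
y\ln\frac y{y-\Delta}\le\frac{y\Delta}{y-\Delta}\le2\Delta=:\zeta .
\]
At least $K/2$ stages lie in the first $\lceil n/2\rceil$ positions of their permutation. In those stages $m\ge\lfloor n/2\rfloor+1$, so $m\ge2$ and $\zeta\tau\le n/16\le m/8$. By Lemma~\ref{lem:needle}, the regret is at least
\[
\frac K2\cdot\frac\tau4\cdot\Delta\ \ge\ \frac{T\Delta}{16}=\frac{nK}{512}.
\]
This completes the proof. \qed

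\subsection{Sleeping Items}

We prove Corollary~\ref{cor:sleep}. Set aside $2\lceil\log_2K\rceil\le n/2$ dummy items with constant values, two for each bit position. Run the construction of Section~\ref{sec:public} or~\ref{sec:knap} on the other items. It has at most $K$ stages.

Let each policy of stage $j$ begin by probing the dummy items that spell $j-1$ in binary, ignoring the outcomes. The fixed set of policies contains these policies for all stages (and, for knapsack, all choices of the item). In stage $j$, make available exactly the dummy items that spell $j-1$, along with the items that the construction makes available. The feasible policies are then those of the original stage $j$, and the dummy probes give no information. \qed

\section{The Online Framework}\label{sec:framework}

We now prove the upper bounds. The regret never exceeds $T$, so it suffices to prove them with $\min\{k,\sqrt T\}$ in place of $\kappa$. Algorithm~\ref{alg} has the same outline as the reduction of \citet{AGNZ}, but its estimates need not dominate $\bD$.

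\begin{algorithm}[h]
\caption{Learning with changing instances}\label{alg}
\begin{algorithmic}[1]
\For{$t=1,\dots,T$}
\State ask the forecaster of each item $i$ for a distribution $\cE^t_i$, and let $\bE^t=\{\cE^t_i\}_{i=1}^n$.
\State play $\sigma^t=\ALG(\cC_t,\bE^t)$.
\State pass the feedback from each probe to the forecaster of the probed item.
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Forecasting a single item.} Fix an item with distribution $\cD$ and tail $q$. In period $t$, its forecaster outputs a distribution with tail $q^t$. The item may then be probed at a threshold $c_t$. Whether and where it is probed can depend on the history and on the other items, but not on its own current value. Section~\ref{sec:forecast} proves the next two results. In both, $u_t$ measures how far the forecast falls short of being optimistic. The errors $e_t$ and $r_t$ are zero when the item is not probed.

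\begin{theorem}\label{thm:fb}
Under binary feedback, let
\[
u_t=\max_c\big(\phi(q(c))-\phi(q^t(c))\big)_+,\qquad e_t=\big|\phi(q^t(c_t))-\phi(q(c_t))\big|.
\]
There is a polynomial time forecaster with $\E\sum_t(u_t^2+e_t^2)=\Ot(\min\{k,\sqrt T\})$.
\end{theorem}

Let $\chi=1$ for increasing instances and $\chi=-1$ for decreasing instances.

\begin{theorem}\label{thm:fc}
Under censored feedback, let $u_t=\max_c\big(\chi(q(c)-q^t(c))\big)_+$. There is a polynomial time forecaster, and numbers $e_t,r_t\ge0$ determined by $\cD$, the history and $c_t$, such that
\begin{equation}\label{eq:fc}
\chi\big(q^t(c)-q(c)\big)\le2e_t\sqrt{q(c)(1-q(c))}+3e_t^2+r_t\qquad\text{for all }c\le c_t .
\end{equation}
Moreover, $\E\sum_te_t^2=\Ot(1)$. The sum $\E\sum_t(u_t+r_t)$ is $\Ot(1)$ if $\chi=1$, and $\Ot(\min\{k,\sqrt T\})$ if $\chi=-1$.
\end{theorem}

Under binary feedback, reversing the order of the values swaps the two directions. So in that case we assume that the instances are increasing. Two lemmas convert forecasting errors into regret. They are proved in Section~\ref{sec:stable}.

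\begin{lemma}\label{lem:bench}
Fix a period $t$, and let $u_i$ be the value of $u_t$ for item $i$. Then $\OPT_{\cC_t}(\bD)-\OPT_{\cC_t}(\bE^t)$ is at most $(\sum_iu_i^2)^{1/2}$ under binary feedback, and at most $\sum_iu_i$ under censored feedback.
\end{lemma}

\begin{lemma}[Stability]\label{lem:stable}
Let $\sigma$ be a policy with continuation functions $g_v$ under $\bE=\{\cE_i\}_{i=1}^n$. Suppose each node $v=(i,c)$ has numbers $e_v,r_v\ge0$ such that every level set $A=\{x:g_v(x)>y\}$ satisfies
\[
\cE_i(A)-\cD_i(A)\le2e_v\sqrt{\cD_i(A)(1-\cD_i(A))}+3e_v^2+r_v .
\]
Then, with sums taken over the nodes that $\sigma$ visits under $\bD$,
\[
f(\sigma|\bE)-f(\sigma|\bD)\le48\ln T\cdot\Big(\E\sum_ve_v^2\Big)^{1/2}+2\,\E\sum_vr_v+\frac2T .
\]
\end{lemma}

\subsection{Completing the Proofs of Theorems~\ref{thm:binary} and~\ref{thm:aligned}}

By the guarantee of $\ALG$, the $\alpha$-regret in period $t$ is at most the expectation of
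\begin{equation}\label{eq:split}
\alpha\big(\OPT_{\cC_t}(\bD)-\OPT_{\cC_t}(\bE^t)\big)+\big(f(\sigma^t|\bE^t)-f(\sigma^t|\bD)\big).
\end{equation}
We condition on the history and on $\sigma^t$. Then we bound the first term by Lemma~\ref{lem:bench} and the second by Lemma~\ref{lem:stable}. Below, a subscript $i$ indicates the item.

\paragraph{Binary feedback.} The only possible nontrivial level sets at a node $(i,c)$ are $\{x\ge c\}$ and its complement. By \eqref{eq:angle}, Lemma~\ref{lem:stable} applies with $r_v=0$ and with $e_v$ equal to the error in angle at $c$. Summing \eqref{eq:split} over $t$ and using Cauchy--Schwarz, the $\alpha$-regret is at most
\[
O(\log T)\cdot\Big(T\sum_i\E\sum_t(u_{i,t}^2+e_{i,t}^2)\Big)^{1/2}+2=\Ot\Big(\sqrt{nT\min\{k,\sqrt T\}}\Big).
\]
This proves Theorem~\ref{thm:binary}(b).

\paragraph{Censored feedback with an aligned algorithm.} Here $g_v(x)$ is monotone and depends only on $\min\{x,c\}$. Its nontrivial level sets are $\{x\ge c'\}$ if $\chi=1$ and $\{x<c'\}$ if $\chi=-1$, with $c'\le c$. So \eqref{eq:fc} gives the hypothesis of Lemma~\ref{lem:stable}. The $\alpha$-regret is at most
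\[
48\ln T\cdot\Big(T\sum_i\E\sum_te_{i,t}^2\Big)^{1/2}+2\sum_i\E\sum_t(u_{i,t}+r_{i,t})+2 .
\]
Theorem~\ref{thm:fc} and $n\le\sqrt{nT}$ now give the upper bounds in Theorem~\ref{thm:aligned}.

For the lower bounds, Bernoulli bandits can be written in either direction with aligned policies, and they force regret $\Omega(\sqrt{nT})$ \citep{ACFS02}. The policies of Section~\ref{sec:knap} are also aligned, and they force $\Omega(n\kappa)$ on decreasing instances. \qed

\subsection{Censored Feedback with Arbitrary Policies}

We now prove Theorem~\ref{thm:censored}(b). We use the following identity, in which $g_v$ is computed under $\bE$ and the sum is over the nodes visited under $\bD$:
\begin{equation}\label{eq:telescope}
f(\sigma|\bE)-f(\sigma|\bD)=\E\sum_vd_v,\qquad\text{where } d_v=\langle\cE_i-\cD_i,\,g_v\rangle\text{ for }v=(i,c).
\end{equation}
To see it, let $V(v)=\langle\cE_i,g_v\rangle$ be the expected reward from $v$ under $\bE$, and let $V$ equal the reward at a leaf. Under $\bD$, the value of the next node has mean $V(v)-d_v$. The sum then telescopes.

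If $g_v$ is not monotone, accurate tails do not make $d_v$ small. So for each item we also maintain a distribution $P^t$ on $[k]$ by online learning. We shift it just enough to be as optimistic as the forecast, and give the shifted distributions to $\ALG$ in place of $\bE^t$.

\paragraph{The shift.} For a distribution $P$ with tail $q_P$, let
\[
\delta_P(c)=\max_{c'\le c}\big(\chi(q^t(c')-q_P(c'))\big)_+,\qquad \tilde q(c)=\big(q_P(c)+\chi\,\delta_P(c)\big)_+ .
\]
Clearly $\tilde q(1)=1$ and $\chi(\tilde q-q^t)\ge0$. We claim that $\tilde q$ is the tail of a distribution $\widetilde P$, and that the laws of $\min\{X,c\}$ under $P$ and $\widetilde P$ are within total variation distance $\delta_P(c)$.
\begin{itemize}
\item If $\chi=1$, then $\tilde q(x+1)=\max\{q^t(x+1),\ \tilde q(x)-P(x)\}$. So $\tilde q$ is nonincreasing, and no value $x<c$ gains mass. The outcome $c$ gains $\delta_P(c)$.
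\item If $\chi=-1$, then $\tilde q$ is nonincreasing because $\delta_P$ is nondecreasing. Each $x<c$ gains at most $\delta_P(x+1)-\delta_P(x)$, and the outcome $c$ gains nothing.
\end{itemize}
By monotonicity, the optimum under the shifted distributions is at least $\OPT_{\cC_t}(\bE^t)$. So by Lemma~\ref{lem:bench} and Theorem~\ref{thm:fc}, the first term of \eqref{eq:split} contributes $\Ot(n\sqrt T)$ in total.

\paragraph{Updating $P^t$.} Suppose the item is probed at node $v$ with threshold $c_t$. Simulate the policy once from each child of $v$ under the shifted distributions. This gives an unbiased estimate $\hat g\in[0,1]^k$ of $g_v$. Define the loss
\[
\ell_t(P)=\langle P,\hat g\rangle+\delta_P(c_t),
\]
and let $\ell_t=0$ if the item is not probed. This loss is convex, with subgradients in $[-2,2]^k$. For any sequence of such losses, exponentiated gradient guarantees $\sum_t(\ell_t(P^t)-\ell_t(P))=O(\sqrt{T\log k})$ for every $P$ \citep[see][]{Haz16}. We use it to choose $P^t$, and we compare with $P=\cD$.

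By the claim, $d_v\le\langle P^t-\cD,g_v\rangle+\delta_{P^t}(c_t)$. The right side is the expectation, over $\hat g$, of $\ell_t(P^t)-\ell_t(\cD)+\delta_\cD(c_t)$. By \eqref{eq:fc}, $\delta_\cD(c_t)\le e_t+3e_t^2+r_t$. Hence the item's total contribution to \eqref{eq:telescope}, over all periods, is at most
\[
O(\sqrt{T\log k})+\E\sum_t(e_t+3e_t^2+r_t)=\Ot(\sqrt T).
\]
Summing over the items bounds the second term of \eqref{eq:split} by $\Ot(n\sqrt T)$. \qed

\subsection{Proving the Two Lemmas}\label{sec:stable}

\begin{proof}[Proof of Lemma~\ref{lem:bench}]
In each case we find a product distribution $\bD'$ with $\OPT_{\cC_t}(\bD')\le\OPT_{\cC_t}(\bE^t)$, such that every policy has nearly the same value under $\bD$ and $\bD'$.

Under binary feedback, let $\cD_i'$ have tail $\min\{q_i,q_i^t\}$, so that $\bE^t$ dominates $\bD'$. Recall that the affinity of two laws $P,Q$ is $\sum_x\sqrt{P(x)Q(x)}$, and that affinity $a$ implies total variation distance at most $\sqrt{1-a^2}$. By \eqref{eq:cos}, the outcomes of any probe of item $i$ under $\cD_i$ and $\cD_i'$ have affinity at least $\cos u_i$. Each item is probed at most once per path. So by induction on the tree, the two laws of the leaf have affinity at least $\prod_i\cos u_i$. Their distance is at most $(1-\prod_i\cos^2u_i)^{1/2}\le(\sum_iu_i^2)^{1/2}$.

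Under censored feedback with $\chi=1$, obtain $\cD_i'$ by moving the top $u_i$ mass of $\cD_i$ to the value $1$. Its tail at $c\ge2$ is $(q_i(c)-u_i)_+\le q_i^t(c)$. With $\chi=-1$, move the bottom $u_i$ mass to $k$, which gives the tail $\min\{1,q_i+u_i\}\ge q_i^t$. In both cases $\bD$ and $\bD'$ are within total variation distance $\sum_iu_i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Fix a node $v=(i,c)$. Let $\mu$ and $\nu_v^2$ be the mean and variance of $g_v$ under $\cD_i$, and let $A_y=\{x:g_v(x)>y\}$. By Chebyshev's inequality,
\[
\int_0^1\sqrt{\cD_i(A_y)(1-\cD_i(A_y))}\,dy\le\int_0^1\min\Big\{\frac12,\frac{\nu_v}{|y-\mu|}\Big\}dy\le\frac1T+2\nu_v\ln T .
\]
Since $d_v=\int_0^1(\cE_i(A_y)-\cD_i(A_y))\,dy$ and $2e_v/T\le e_v^2+T^{-2}$, we get
\begin{equation}\label{eq:dv}
(d_v)_+\le4e_v\nu_v\ln T+4e_v^2+r_v+T^{-2}.
\end{equation}
Let $\Gamma=\E\sum_v(d_v)_+$, $W=\E\sum_ve_v^2$ and $r=\E\sum_vr_v$. When the policy leaves $v$ under $\bD$, the expected change in $V^2$ is
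\[
\nu_v^2+(V(v)-d_v)^2-V(v)^2\ \ge\ \nu_v^2-2(d_v)_+ .
\]
The total change along a path is at most $1$, so $\E\sum_v\nu_v^2\le1+2\Gamma$. Sum \eqref{eq:dv} over the at most $n\le T$ visited nodes and apply Cauchy--Schwarz:
\[
\Gamma\le4\ln T\sqrt{W(1+2\Gamma)}+4W+r+1/T .
\]
As $4\ln T\sqrt{2W\Gamma}\le\Gamma/2+16W\ln^2T$, this gives
\[
\Gamma\le8\sqrt W\ln T+40W\ln^2T+2r+2/T .
\]
If $\sqrt W\ln T\le1$, the lemma follows from \eqref{eq:telescope}. Otherwise it is trivial, since rewards lie in $[0,1]$.
\end{proof}

\section{Forecasting Algorithms}\label{sec:forecast}

This section proves Theorems~\ref{thm:fb} and~\ref{thm:fc}. Both forecasters use the following device.

\subsection{Pointers}

\begin{lemma}\label{lem:pointer}
One can maintain a pointer $p\in[k]$, initially $1$, under two operations called \emph{advance} and \emph{retreat}. A retreat is allowed when $p\ge2$, and it strictly decreases $p$. The following properties hold.
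\begin{enumerate}
\item[(i)] The number of retreats never exceeds the number of advances.
\item[(ii)] Fix any target $\theta\in[k]$. As long as every retreat is made with $p>\theta$, at most $b:=\lceil\log_2k\rceil$ advances are made with $p<\theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Keep a weight on each position, initially $1$ on position $1$ and $1/k$ elsewhere. Let $p$ be the largest position such that $\{p,\dots,k\}$ has weight at least $1$. An advance doubles the weights on $\{p+1,\dots,k\}$. A retreat sets the weights on $\{p,\dots,k\}$ to zero.

The total weight on $\{2,\dots,k\}$ starts below $1$. An advance adds less than $1$ to it, and a retreat removes at least $1$. This proves (i). For (ii), the weight of $\theta$ never decreases. Whenever $p<\theta$, this weight is below $1$, and an advance doubles it.
\end{proof}

Call the pointer \emph{safe} if $p\ge\theta$, and call a retreat \emph{legal} if $p>\theta$. At the end of each period, we first advance with probability $\gamma$, using a fresh coin. We then make any retreats that the data call for. The lemma has two consequences.
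\begin{enumerate}
\item[(P1)] Time splits into stretches during which the pointer does not move. Their expected number is at most $1+2\gamma T$.
\item[(P2)] The expected number of unsafe periods before the first illegal retreat is at most $b/\gamma$. Indeed, each such period ends, with probability $\gamma$, in an advance counted by (ii).
\end{enumerate}
If the pointer is restarted $Y$ times with new targets, the same argument adds $\E Y$ to the bound in (P1) and multiplies the bound in (P2) by $1+\E Y$.

\subsection{Binary Feedback}

We prove Theorem~\ref{thm:fb}. Let $\psi(c)=\phi(q(c))$. This function is nonincreasing, and $\psi(1)=\pi/2$.

\paragraph{Confidence bounds.} In each period, generate the item's value from a fresh uniform $\xi\in[0,1]$, so that a probe at $c$ succeeds exactly when $\xi\le q(c)$. The threshold is chosen independently of $\xi$. Hence the uniforms used by successive probes with thresholds in a fixed interval $[a,c]$ are i.i.d. The success rate $\hat y$ of the first $N$ such probes lies between an average of $N$ independent Bernoulli$(q(c))$ variables and an average of $N$ independent Bernoulli$(q(a))$ variables. By Lemma~\ref{lem:conc}, with probability at least $1-1/T$,
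\begin{equation}\label{eq:goodb}
\psi(c)-\epsilon_N\le\phi(\hat y)\le\psi(a)+\epsilon_N\qquad\text{for all intervals $[a,c]$ and all $N$.}
\end{equation}
Call this the good event. Its failure contributes $O(1)$ to $\E\sum_t(u_t^2+e_t^2)$, so we count errors only on the good event.

Let $U(c)$ be the minimum of $\phi(\hat y)+\epsilon_N$ over intervals $[a,c]$, where each interval uses all $N\ge1$ probes made in it so far. Let $U(c)=\infty$ if there are no such probes. Then $U(c)\ge\psi(c)$.

If $k\le\sqrt T$, forecast the angle $\min\{\pi/2,\min_{c'\le c}U(c')\}$ at $c$. Then $u_t=0$, and $e_t\le2\epsilon_N$ after $N$ earlier probes at $c_t$. So $\sum_te_t^2=O(k\Lambda\log T)$, as required. It remains to achieve $\Ot(\sqrt T)$ for larger $k$.

\paragraph{One scale.} Let $h_s=(\pi/2)2^{-s}$ and $\bar s=\lceil\log_2\sqrt T\rceil$. For each scale $s\in[\bar s]$ and level $\ell\in[2^s]$, keep a pointer $p_{s,\ell}$ with target $\max\{c:\psi(c)\ge\ell h_s\}$. It advances with probability $\gamma_s=2^{-s}/\sqrt T$, and it retreats for as long as $U(p_{s,\ell})<\ell h_s$. All these retreats are legal on the good event. The forecast at scale $s$ is the nonincreasing function
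\[
\psi_s(c)=h_s\cdot\max\big(\{\ell:p_{s,\ell}\ge c\}\cup\{0\}\big).
\]

Say that scale $s$ \emph{undershoots} in a period if $\psi_s(c)<\psi(c)-h_s$ for some $c$. Then the pointer of level $\lfloor\psi(c)/h_s\rfloor$ is unsafe. By (P2), the expected number of undershoots is at most
\begin{equation}\label{eq:under}
2^s\,b/\gamma_s=O\big(b\sqrt T/h_s^2\big).
\end{equation}

Say that scale $s$ \emph{overshoots} if the item is probed and $\psi_s(c_t)>\psi(c_t)+h_s$. Then some level $\ell$ has $p_{s,\ell}\ge c_t$ and $\psi(c_t)<(\ell-1)h_s$. Charge the overshoot to that level, and let $a=\min\{c:\psi(c)<(\ell-1)h_s\}$. The probe lies in $[a,p_{s,\ell}]$. If this interval already held $N\ge4\Lambda/h_s^2$ probes, then \eqref{eq:goodb} would give
\[
U(p_{s,\ell})\le\psi(a)+2\epsilon_N<\ell h_s,
\]
and the pointer would have retreated. So a level is charged at most $\lceil4\Lambda/h_s^2\rceil$ times per stretch. By (P1) and $2^s\le2\sqrt T$, the expected number of overshoots is at most
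\begin{equation}\label{eq:over}
2^s(1+2\gamma_sT)\lceil4\Lambda/h_s^2\rceil=O\big(\Lambda\sqrt T/h_s^2\big).
\end{equation}

\paragraph{Combining the scales.} Fine scales err often, so we limit their influence. Let $\Psi_0=0$ and
\[
\Psi_s(c)=\operatorname{median}\{\Psi_{s-1}(c)-h_s,\ \psi_s(c),\ \Psi_{s-1}(c)+h_s\}.
\]
Each $\Psi_s$ is nonincreasing with values in $[0,\pi/2]$. We output $q^t(c)=\sin^2\Psi_{\bar s}(c)$ for $c\ge2$.

Suppose that no scale up to $s$ undershoots. Then $\Psi_s\ge\psi-h_s$ by induction, because $\Psi_s\ge\min\{\psi_s,\Psi_{s-1}+h_s\}$ and $h_{s-1}=2h_s$. The later scales change the forecast by at most $h_s$ in total. Hence $u_t\le4h_s$ if $s$ is the first scale that undershoots, and $u_t\le h_{\bar s}$ if none does. The symmetric argument bounds $\Psi_{\bar s}(c_t)-\psi(c_t)$ in terms of the first scale that overshoots. Therefore
\[
u_t^2+e_t^2\le2h_{\bar s}^2+32\sum_sh_s^2\cdot\1[\text{scale $s$ undershoots or overshoots in period $t$}].
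\]
Summing over $t$ and using \eqref{eq:under} and \eqref{eq:over} gives $\E\sum_t(u_t^2+e_t^2)=O(\Lambda\sqrt T\log T)$. \qed

\subsection{Censored Feedback}

We prove Theorem~\ref{thm:fc}.

\paragraph{A table of coins.} Let $\lambda(x)=\Pr[X=x\mid X\ge x]$, or $1$ if $q(x)=0$. Take a table of independent coins with $T$ rows and columns $x\in[k-1]$. A coin in column $x$ is heads with probability $\lambda(x)$. A probe at $c$ visits columns $1,\dots,c-1$ in order, reads the first unread coin in each, and stops at the first head. It returns the column of that head, or $c$ if there is none. This has the law of $\min\{X,c\}$, and the feedback determines every coin that was read.

Let $R(x)$ be the number of coins read in column $x$ before the current period. It is nonincreasing in $x$. Given the history and $c_t$,
\begin{equation}\label{eq:visit}
\text{each column $x<c_t$ is visited with probability $q(x)$.}
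\end{equation}
Each visit increases $R(x)$ by one, so
\begin{equation}\label{eq:harmonic}
q(x)\cdot\E\sum_t\frac{\1[x<c_t]}{R(x)+1}\le1+\ln T .
\end{equation}
Here and below, terms involving $c_t$ are zero when there is no probe. Comparison with $\int_0^1dy/(y+1/T)$ also gives
\begin{equation}\label{eq:logs}
\sum_x\frac{\cD(x)}{q(x)+1/T}\le\ln(1+T),\qquad\sum_x\frac{\cD(x)}{\Pr[X\le x]+1/T}\le\ln(1+T).
\end{equation}

For an interval $I$ of columns, let $H(I)$ be the probability that a row has a head in $I$. Let $\hH_N(I)$ be the fraction of the first $N$ rows that have one. By Lemma~\ref{lem:conc}, with probability at least $1-1/T$,
\begin{equation}\label{eq:goodc}
|\phi(\hH_N(I))-\phi(H(I))|\le\epsilon_N\qquad\text{for all $I$ and all $N\le T$.}
\end{equation}
This is the good event. We also allow $N=1/2$, with $\hH_{1/2}=0$. Then \eqref{eq:goodc} is trivial because $\epsilon_{1/2}>\pi/2$.

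\paragraph{The forecasts.} For $N\in\{1/2,1,2,4,\dots\}$ with $N\le T$, define the block
\[
J_N(c)=\{x<c:N<R(x)+1\le2N\}.
\]
There are at most $G=2+\log_2T$ blocks. They are intervals that partition $[c-1]$, and the learner knows $\hH_N(J_N(c))$. With $c$ understood, write $H_N=H(J_N)$, $\hH_N=\hH_N(J_N)$ and $S_N=1-H_N$. Then $q(c)=\prod_NS_N$. Also, $\cD(J_N)$ equals $H_N$ times the product of $S_{N'}$ over the blocks to the left of $J_N$.

Let $H_N^\pm$ be the probabilities with angles $\phi(\hH_N)\pm\epsilon_N$, clipped to $[0,\pi/2]$. We output
\[
q^t(c)=(1-\beta(c))\prod_N(1-H_N'),
\]
with the following choices.
\begin{enumerate}
\item[(I)] If $\chi=1$: $H_N'=H_N^-$ and $\beta=0$.
\item[(II)] If $\chi=-1$ and $k\le\sqrt T$: $H_N'=H_N^+\cdot\1[J_N\ne\emptyset]$ and $\beta=0$.
\item[(III)] If $\chi=-1$ and $k>\sqrt T$: $H_N'=H_N^+\cdot\1[\hH_N>0]$, and $\beta$ is given by \eqref{eq:beta} below.
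\end{enumerate}
Each factor lies in $[0,1]$, is nonincreasing in $c$, and equals $1$ at $c=1$. So $q^t$ is a tail. On the good event $H_N^-\le H_N\le H_N^+$, and so $u_t=0$ in cases (I) and (II).

\paragraph{The error terms.} Define
\[
e_t^2=8G\Lambda\sum_{x<c_t}\frac{\cD(x)}{(\Pr[X\le x]+1/T)(R(x)+1)},
\]
and let $r_t\ge0$ be the smallest number for which \eqref{eq:fc} holds. Since $u_t,r_t\le1$, the failure of the good event contributes $O(1)$ to $\E\sum_t(u_t+r_t)$.

The expectation in \eqref{eq:harmonic} is also at most $T$, so it is at most $2(1+\ln T)/(q(x)+1/T)$. Since $\Pr[X\le x]+q(x)\ge1$, we have
\[
\frac1{(\Pr[X\le x]+1/T)(q(x)+1/T)}\le\frac1{\Pr[X\le x]+1/T}+\frac1{q(x)+1/T}.
\]
Now \eqref{eq:logs} gives $\E\sum_te_t^2=\Ot(1)$.

Next we bound $r_t$ on the good event. Fix $c\le c_t$, write $q=q(c)$, and let $w=2\sum_N\epsilon_N\sqrt{\cD(J_N)}$. By Cauchy--Schwarz and the definition of the blocks,
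\[
w^2\le8G\Lambda\sum_{x<c}\frac{\cD(x)}{R(x)+1}\le e_t^2\,(1-q+1/T).
\]
It follows that
\begin{equation}\label{eq:w}
2w\sqrt q+w^2\le2e_t\sqrt{q(1-q)}+3e_t^2+1/T .
\end{equation}
The angles of $H_N^\pm$ are within $2\epsilon_N$ of $\phi(H_N)$. Sine and cosine are concave on $[0,\pi/2]$, so
\begin{equation}\label{eq:concave}
\sqrt{1-H_N^-}\le\sqrt{S_N}+2\epsilon_N\sqrt{H_N},\qquad\sqrt{H_N^+}\le\sqrt{H_N}+2\epsilon_N\sqrt{S_N}.
\end{equation}

In case (I), replace the factors $\sqrt{1-H_N^-}$ of $\sqrt{q^t(c)}$ by $\sqrt{S_N}$, one at a time from left to right. By \eqref{eq:concave}, the step for block $N$ loses at most $2\epsilon_N\sqrt{\cD(J_N)}$. So $\sqrt{q^t(c)}\le\sqrt q+w$, and \eqref{eq:w} gives $r_t\le1/T$. This finishes case (I).

In the other two cases, squaring \eqref{eq:concave} gives $H_N^+-H_N\le4\epsilon_N\sqrt{H_NS_N}+4\epsilon_N^2S_N$. Hence
\[
q-q^t(c)\le q\,\beta(c)+\sum_N(H_N'-H_N)_+\prod_{N'\ne N}S_{N'}\le2w\sqrt q+\rho(c),
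\]
where
\[
\rho(c):=q(c)\,\beta(c)+4q(c)\sum_{N:H_N'>0}\epsilon_N^2 .
\]
By \eqref{eq:w}, $r_t\le1/T+\max_{c\le c_t}\rho(c)$.

In case (II), the nonempty block with the smallest $N$ contains column $c-1$. Summing a geometric series gives $\rho(c)\le16\Lambda\,q(c-1)/(R(c-1)+1)$. Bound the maximum over $c$ by the sum, and apply \eqref{eq:harmonic} to each column. We get $\E\sum_tr_t=\Ot(k)$, which finishes case (II).

\paragraph{The pointers in case (III).} Here a block with no observed head gets no optimistic bonus. The factor $1-\beta$ makes up for this on average.

Let $M$ range over the powers of two in $[1,\sqrt T]$. Let $B_M$ be the set of columns with a head in the first $M$ rows. Let $Y_M$ count the columns of $B_M$ in which at least $M$ coins are eventually read. A coin in column $x$ is read with probability at most $\min\{1,Tq(x)\}$, independently of its own value. So by \eqref{eq:logs},
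\begin{equation}\label{eq:Y}
\E Y_M\le M\sum_x\lambda(x)\min\{1,Tq(x)\}\le2M\ln(1+T).
\end{equation}

Let $z_M$ be the first column with $R(x)<M$, or $k$ if there is none. Define the target
\[
\theta_M=\min\big(\{x\in B_M:x\ge z_M\}\cup\{k\}\big).
\]
Keep a pointer $p_M$ for it, with the order of $[k]$ reversed, so that \emph{safe} means $p_M\le\theta_M$. At the end of each period, advance with probability $\gamma=1/\sqrt T$, and then update $z_M$. If $z_M$ has passed a column of $B_M$, which the learner can see, the target has changed and we restart the pointer. This happens at most $Y_M$ times. Finally, retreat for as long as $p_M<z_M$. These retreats are legal because $z_M\le\theta_M$. We set
\begin{equation}\label{eq:beta}
\beta(c)=\min\Big\{1,\ \sum_{M:\,p_M<c}\frac{6\Lambda}M\Big\}.
\end{equation}

\paragraph{Bounding $r_t$ in case (III).} If $H_N'>0$, then $N\ge1$ and $J_N(c)$ contains a column with a head in the first $N$ rows. Since $q$ is nonincreasing,
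\[
\max_{c\le c_t}\rho(c)\le\frac{8\Lambda}{\sqrt T}+\sum_M\frac{6\Lambda}M\Big(q(p_M)\,\1[p_M<c_t]+\sum_{x\in B_M\cap J_M(c_t)}q(x)\Big),
\]
where the first term covers the blocks with $N>\sqrt T$. Both $p_M$ and $B_M\cap J_M(c_t)$ are determined by the history and $c_t$. So by \eqref{eq:visit}, the bracket is the conditional expected number of visits to these columns.

We always have $R(p_M)<M$ when $p_M<k$. So column $p_M$ is visited at most $M$ times per stretch. Likewise, a column of $B_M$ is visited at most $M$ times while it lies in block $M$, and it is then counted by $Y_M$. By (P1), the bracket summed over time has expectation at most $M(1+2\gamma T+2\E Y_M)$. With \eqref{eq:Y} and $M\le\sqrt T$, this gives $\E\sum_tr_t=\Ot(\sqrt T)$.

\paragraph{Bounding $u_t$ in case (III).} Assume the good event, fix any $c$, and let $\Pi=\prod_{N:\hH_N=0}S_N$. The other blocks have $1-H_N'\le S_N$, so
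\[
q^t(c)-q(c)\le(1-\beta(c)-\Pi)_+ .
\]
Let $M$ be the smallest scale with $\theta_M<c$. If there is none, let $M$ be the first power of two above $\sqrt T$. We claim that $1-\Pi\le6\Lambda/M$.

This is trivial for $M=1$. Otherwise $\theta_{M/2}\ge c$, so the first $M/2$ rows have no head in the interval $I=\{x:z_{M/2}\le x<c\}$. By \eqref{eq:goodc}, $H(I)\le2\Lambda/M$. The interval $I$ is the union of the blocks with $N<M/2$. Each block with $N\ge M/2$ and $\hH_N=0$ has $H_N\le\Lambda/N$, and these terms sum to at most $4\Lambda/M$. This proves the claim.

If $M\le\sqrt T$ and $p_M$ is safe, then $p_M\le\theta_M<c$. In that case \eqref{eq:beta} gives $\beta(c)\ge1-\Pi$, so $q^t(c)\le q(c)$. Consequently,
\[
u_t\le\frac{6\Lambda}{\sqrt T}+\sum_M\frac{6\Lambda}M\cdot\1[p_M\text{ is unsafe in period }t].
\]
By (P2) and \eqref{eq:Y}, the pointer $p_M$ is unsafe in at most $(1+\E Y_M)\,b/\gamma=\Ot(M\sqrt T)$ periods in expectation. Hence $\E\sum_tu_t=\Ot(\sqrt T)$. This completes the proof of Theorem~\ref{thm:fc}. \qed

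\section{Applications}\label{sec:apps}

Rewards in $[0,f_{\max}]$ multiply all the bounds by $f_{\max}$.

\subsection{Posted Pricing}

Consider one buyer per period, with menus drawn from a known set of $k$ prices. Theorem~\ref{thm:binary} gives minimax regret $\Tt(\min\{\sqrt{kT},T^{3/4}\})$. A fixed menu is strictly easier. As in \citet{KL03}, one can keep its cheapest price in each interval of length $T^{-1/3}$ and run a bandit algorithm, for regret $\Ot(T^{2/3})$.

\subsection{Stochastic Knapsack}

Stochastic knapsack is decreasing \citep[Section~5.4]{AGNZ}. An overflow ends the period, so censored feedback suffices to run any policy. With the algorithm of \citet{Ma18}, Theorem~\ref{thm:censored}(b) gives $(\frac12-\epsilon)$-regret $\Ot(nf_{\max}\sqrt T)$, even when the budget, the rewards and the available items change.

The lower bound of Section~\ref{sec:knap} needs both the changes and the censoring. Any one of its instances, if repeated, is a bandit problem with at most $n$ arms. If instead the sizes of overflowing items were revealed, every probe would return the full value. We could then reverse the order of the values and apply the increasing case of Theorem~\ref{thm:aligned}. Either way, the regret drops to $\Ot(\sqrt{nT})$.

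\subsection{Single Resource Revenue Management}

This problem is increasing, and a dynamic program solves it exactly \citep[Section~5.8]{AGNZ}. Let $V_{i-1}(y)$ be the optimal revenue from the classes that arrive after class $i$, given $y$ seats. The program protects seats up to the largest $y$ for which $V_{i-1}(y)-V_{i-1}(y-1)$ exceeds the fare of class $i$. So every seat offered to class $i$ earns at least its future value when sold, and the continuation functions are nondecreasing. The program is therefore aligned.

With capacities at most $C$ and fares at most $p_{\max}$, Theorem~\ref{thm:aligned} gives regret $\Ot(Cp_{\max}\sqrt{nT})$, even when the fares and the capacity change. The bound of \citet{AGNZ} is $\Ot(nC^{5/2}p_{\max}\sqrt T)$.

\section{Conclusion}

We determined how far the binary and censored guarantees of \citet{AGNZ} can be improved when the available actions change over time. For large supports, the optimal rates are $\sqrt n\,T^{3/4}$ and $n\sqrt T$, and one call to the offline algorithm per period attains both. Two questions are not settled here.

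\paragraph{Random availability.} Our upper bounds cover i.i.d.\ sets of available items. Our lower bounds rely on the order of the instances, so they do not apply to that case or to a fixed instance.

\paragraph{Policies that are not aligned.} For arbitrary policies under censored feedback, our bounds match when $k\ge\sqrt T$ and the instances are decreasing. We have not determined whether the finer rates of Theorem~\ref{thm:aligned} hold without alignment.

\begin{thebibliography}{99}\small
\bibitem[Agarwal et~al.(2023)]{AGNZ} A.~Agarwal, R.~Ghuge, V.~Nagarajan and Z.~Zhuo. Semi-bandit learning for monotone stochastic optimization. arXiv:2312.15427, 2023 (revised version).
\bibitem[Auer et~al.(2002)]{ACFS02} P.~Auer, N.~Cesa-Bianchi, Y.~Freund and R.~Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32(1), 2002.
\bibitem[Besbes et~al.(2014)]{BGZ14} O.~Besbes, Y.~Gur and A.~Zeevi. Stochastic multi-armed-bandit problem with non-stationary rewards. In \emph{NeurIPS}, 2014.
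\bibitem[Cesa-Bianchi et~al.(2019)]{CCP19} N.~Cesa-Bianchi, T.~Cesari and V.~Perchet. Dynamic pricing with finitely many unknown valuations. In \emph{ALT}, 2019.
\bibitem[Chen(2021)]{Chen21} N.~Chen. Multi-armed bandit requiring monotone arm sequences. In \emph{NeurIPS}, 2021.
\bibitem[Chen and Maass(1994)]{CM94} Z.~Chen and W.~Maass. On-line learning of rectangles and unions of rectangles. \emph{Machine Learning}, 17, 1994.
\bibitem[Ganchev et~al.(2010)]{GKNW10} K.~Ganchev, Y.~Nevmyvaka, M.~Kearns and J.~Wortman Vaughan. Censored exploration and the dark pool problem. \emph{Communications of the ACM}, 53(5), 2010.
\bibitem[Harada et~al.(2026)]{HKS26} T.~Harada, Y.~Kawase and H.~Sumita. Beyond monotonicity: Stochastic online optimization under semi-bandit feedback. arXiv:2611.02739, 2026.
\bibitem[Hazan(2016)]{Haz16} E.~Hazan. Introduction to online convex optimization. \emph{Foundations and Trends in Optimization}, 2(3--4), 2016.
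\bibitem[Helmbold et~al.(2000)]{HLL00} D.~Helmbold, N.~Littlestone and P.~Long. Apple tasting. \emph{Information and Computation}, 161(2), 2000.
\bibitem[Hu and Ghuge(2026)]{HG26} T.~Hu and R.~Ghuge. Near-optimal regret bounds for monotone stochastic optimization under semi-bandit feedback. arXiv:2610.17320, 2026.
\bibitem[Kaplan and Meier(1958)]{KM58} E.~Kaplan and P.~Meier. Nonparametric estimation from incomplete observations. \emph{Journal of the American Statistical Association}, 53, 1958.
\bibitem[Kleinberg and Leighton(2003)]{KL03} R.~Kleinberg and T.~Leighton. The value of knowing a demand curve: Bounds on regret for online posted-price auctions. In \emph{FOCS}, 2003.
\bibitem[Kleinberg et~al.(2010)]{KNS10} R.~Kleinberg, A.~Niculescu-Mizil and Y.~Sharma. Regret bounds for sleeping experts and bandits. \emph{Machine Learning}, 80, 2010.
\bibitem[Littlestone(1988)]{Lit88} N.~Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. \emph{Machine Learning}, 2, 1988.
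\bibitem[Liu et~al.(2025)]{LCW25} J.~Liu, Z.~Chen, K.~Wang, H.~Luo and L.~Ratliff. Improved regret and contextual linear extension for Pandora's box and prophet inequality. In \emph{NeurIPS}, 2025.
\bibitem[Ma(2018)]{Ma18} W.~Ma. Improvements and generalizations of stochastic knapsack and Markovian bandits approximation algorithms. \emph{Mathematics of Operations Research}, 43(3), 2018.
\bibitem[Singla and Wang(2024)]{SW24} S.~Singla and Y.~Wang. Bandit sequential posted pricing via half-concavity. In \emph{EC}, 2024.
\bibitem[Zhang et~al.(2026)]{ZWL26} M.~Zhang, Y.~Wang and H.~Luo. Optimal nonparametric dynamic pricing with censored demand and adversarial inventory. arXiv:2609.32949, 2026.
\bibitem[Zhuo and Nagarajan(2026)]{ZN26} Z.~Zhuo and V.~Nagarajan. Near-optimal regret for semi-bandit learning of monotone stochastic problems. arXiv:2610.24446, 2026.
\end{thebibliography}

\end{document}
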